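# Exact Conditions for Robustly Enforcing Min-Max Control Barrier Functions at a Positive Rate in Switched Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a memoryless switching rule can enforce the exponential bound associated with a piecewise affine control barrier function along all closed-loop solutions, sliding motions included. Kamali, Berger and Sankaranarayanan gave such a rule for maxima and for minima of affine functions, assuming that one mode decreases all active pieces at once. We show that a convex combination of modes suffices, for every min-max function and every rate. The rule is explicit, and it is robust in that it tolerates small additive disturbances. For maxima and minima that take both signs, and for nonzero rates, this condition is also necessary for robust enforcement. Next, we give a necessary and sufficient local condition for robust enforcement of an arbitrary min-max function, at a positive rate, from the states where it is negative. At the rate $-1$, the same question is undecidable. Finally, we give a complete synthesis procedure, and a linear system that has a three-piece barrier under our conditions but none of any size under the single-mode condition.

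## 1 Introduction

We ask when a piecewise affine control barrier function (CBF) for a switched affine system can be realized by state-based switching. A CBF $B$ is negative on the initial states and positive on the unsafe ones. Safety follows once the feedback guarantees, for some rate $\lambda$, that

$$B(x(t))\le e^{-\lambda t}B(x(0)). \tag{1}$$

With finitely many modes the feedback is discontinuous, so (1) must also hold along sliding motions.

The soundness theorem of Kamali, Berger and Sankaranarayanan [1, Thm. 19 and Sec. 4.3] gives (1) when $B$ is a maximum or a minimum of $k$ affine pieces. Its hypothesis, (C3), asks at each state for one mode that decreases every active piece. This rules out any corner that can only be held by sliding. We strengthen the theorem as follows. Throughout, "robust" means that (1) survives small additive disturbances.

1. The single mode can be replaced by a convex combination of modes, for every min-max function and every $\lambda$. We call this condition (M). An explicit rule over the original modes enforces (1) robustly, with the same $B$ and $\lambda$ (Theorem 11).
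2. For maxima and minima taking both signs, and $\lambda\ne0$, condition (M) is necessary for robust enforcement by any memoryless rule (Theorem 13).
3. For arbitrary min-max functions, $\lambda>0$ and initial states with $B<0$, a weaker local condition (N) is necessary and sufficient for robust enforcement (Theorem 17). No general position assumption is made. For $\lambda=-1$, no decidable criterion exists (Theorem 18).

Adding pieces under (C3) cannot recover this gain (Example 20). For synthesis under (M) in dimension $n$, we obtain a complete procedure whose running time has exponent $O(n^2k)$, against $O(n^2k^2)$ for the tree search of [1].

*Organization:* Section 2 states the problem. Section 3 introduces (M) and its switching rule, and Section 4 proves soundness and necessity. Section 5 characterizes general min-max barriers. Section 6 treats synthesis, and Section 7 gives examples.

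*Appendix:* The proof of Theorem 18 is in Appendix A.

### 1.1 Related Work

*Nonsmooth Barrier Functions:* Min and max compositions of barriers appear in Glotfelter et al. [2]. Ong et al. [3] combine safe sets under one continuous controller, given a compatibility assumption. Jiang and Clark [4] treat unions using controllers with memory. The latter two works have convex input sets, so a convex combination of inputs can be applied directly. Here it has to arise through sliding, and harmful combinations have to be excluded. The work closest to ours is [1], from which we take the solution concept and the idea of a continuous merit function that discounts inactive pieces.

*Analysis of a Given Switching Law:* Only velocities tangent to a nonsmooth surface matter on that surface. This observation underlies the set-valued derivatives of Shevitz and Paden [5] and Bacciotti and Ceragioli [6]. Della Rossa et al. [7] apply it to max-min Lyapunov functions. Our safe sets of modes are this same test. Our question is when a law passing it exists.

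*Switching Laws from Nonsmooth Lyapunov Functions:* Hu et al. [8] and Lu and Zhang [9] switch by steepest descent and give sufficient conditions for stable sliding. Cinto et al. [10] point out that a polytopic Lyapunov function of an averaged system need not decrease along any single mode, and they pass to smooth $p$-norms. The inequality in (M) is the generalized-gradient condition studied by Rifford [11]; see also Baier et al. [12]. Rifford shows that it yields a smooth control Lyapunov function, and hence a feedback that stabilizes in the Filippov sense. Smoothing changes the function and its sublevel sets, whereas (1) concerns the given $B$.

*Patchy Feedback:* The ordered covering in Section 5 follows an idea of Ancona and Bressan [13]. Their vector fields point into the patches. Our patches are instead flat enough that sliding along their boundaries is harmless.

### 1.2 Notation

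We write $[m]=\{1,\dots,m\}$, $c^t$ for the transpose, $\operatorname{co}$ for the convex hull, and $a_+=\max(a,0)$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\Delta_m$ is the probability simplex in $\mathbb R^m$. The all-ones vector is $\mathbf 1$. Vector inequalities are componentwise.

## 2 Problem Statement

**Definition 1 (System and Switching Rule).** A switched affine system has modes $f_l(x)=A_lx+b_l$ on $\mathbb R^n$, for $l\in[m]$. A *rule* is a map $\sigma:\mathbb R^n\rightrightarrows[m]$ with nonempty values such that each set $\{x: l\in\sigma(x)\}$ is closed. Closedness is equivalent to having $\sigma(x')\subseteq\sigma(x)$ for all $x'$ near $x$, at every $x$. The closed loop is

$$\dot x\in F_\sigma(x)=\operatorname{co}\{f_l(x): l\in\sigma(x)\}.$$

For a continuous $\eta:\mathbb R^n\to[0,\infty)$, an *$\eta$-solution* is an absolutely continuous curve with $\dot x\in F_\sigma(x)+\eta(x)\mathbb B$ almost everywhere (a.e.).

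This is the closed loop of [1]. The map $F_\sigma$ is upper semicontinuous, with nonempty compact convex values and linear growth. Hence solutions through every point exist for all positive and negative times [14, §7], also after a constant vector is added to $F_\sigma$.

**Definition 2 (Min-Max Function).** Let $\varphi_i(x)=c_i^tx-d_i$ for $i\in[k]$, and let $P_1,\dots,P_N$ partition $[k]$. Put

$$B=\min_{j\in[N]}B_j,\qquad B_j=\max_{i\in P_j}\varphi_i .$$

We call $B$ a *max function* if $N=1$ and a *min function* if $N=k$. The *gap* of a piece $i\in P_j$ is

$$\delta_i=(B_j-\varphi_i)+(B_j-B)\ge0 .$$

The *active set* is $I(x)=\{i:\delta_i(x)=0\}$, and $D(x)=\operatorname{co}\{c_i:i\in I(x)\}$.

The set $I(x)$ is nonempty, its pieces equal $B$ at $x$, and $I(x')\subseteq I(x)$ for $x'$ near $x$. Pieces may repeat. Every continuous piecewise affine function on $\mathbb R^n$ with finitely many pieces is a minimum of maxima of those pieces [15], so all such functions are covered. We write

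$$\mathcal K=\{B\le0\},\qquad \mathcal O=\{B<0\},\qquad \bar c=1+\max_i|c_i|.$$

**Definition 3 (Enforcement).** Fix $\lambda\in\mathbb R$ and $X\in\{\mathcal K,\mathcal O\}$. A rule *enforces* $B$ on $X$ if (1) holds along every solution with $x(0)\in X$. It does so *robustly* if (1) holds along every $\eta$-solution with $x(0)\in X$, for some continuous $\eta\ge0$ that is positive on $X$.

Let $X_0$ and $X_u$ be nonempty sets of initial and unsafe states, and put

$$G_{il}(x)=c_i^tf_l(x)+\lambda B(x).$$

The conditions of [1] read:

- **(C1)** $B<0$ on $X_0$.
- **(C2)** $B>0$ on $X_u$.
- **(C3)** For each $x\in\mathcal K$, some $l\in[m]$ has $G_{il}(x)<0$ for all $i\in I(x)$.

Under (C1) and (C2), enforcement on either $\mathcal K$ or $\mathcal O$ gives safety. We seek the exact replacement for (C3).

**Example 4.** Take $B=x_2+|x_1|$, $\lambda=1$ and the four modes $v-x$ with $v\in\{(\pm4,1),(\pm1,-1)\}$. Condition (C3) fails on the line $x_1=0$, because every $v$ has $v_2+|v_1|\ge0$. Steepest descent selects $v=(\mp4,1)$ where $\pm x_1>0$. The state then slides along the line with $\dot x_2=1-x_2$ and leaves $\mathcal K$. Selecting the slower modes $v=(\mp1,-1)$ enforces $B$. Thus the modes used near a ridge must be chosen with the ridge in view.

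## 3 Mixed-Mode Control Barrier Certificates

**Definition 5 (Mixed-Mode Condition).** Condition **(M)** holds at $x$ if some $w\in\Delta_m$ has $(G(x)w)_i<0$ for all $i\in I(x)$.

Condition (C3) is the case where $w$ is a vertex of $\Delta_m$. By the minimax theorem, (M) at $x$ is equivalent to

$$\forall\,\xi\in D(x)\ \ \exists\, l\in[m]:\quad \xi^tf_l(x)+\lambda B(x)<0. \tag{2}$$

### 3.1 Switching Feedback Law

The rule first assigns weights to the modes with all nearly active pieces in view. It then discounts the inactive pieces, starting from the largest gap. At each step, the weights may only decrease.

Let $H=G/(1+\sum_{i,l}|G_{il}|)$. For $u\in[0,1]^m$ we have $|(Hu)_i|\le\|u\|_\infty$ and $|(Hu)_i|<1$. Define the merit function

$$\mu(x)=\max_{u\in[0,1]^m}\ \min_{i\in[k]}\ \max\{\delta_i(x),\,-(H(x)u)_i\}.$$

It is continuous, with $0\le\mu<1$. The open set $\Omega=\{\mu>0\}$ is exactly the set where (M) holds.

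Sort the gaps as $\delta_{(1)}\le\dots\le\delta_{(k)}$ and put $\delta_{(k+1)}=\infty$. For $r\in[k]$, let

$$\rho_r=\min\{\mu,\delta_{(r+1)}\},\qquad \Omega_r=\{\rho_r>0\}=\{x\in\Omega:|I(x)|\le r\}.$$

Each $\rho_r$ is continuous, and $\rho_1\le\dots\le\rho_k=\mu$.

**Definition 6 (Cascade Rule).** For $x\in\Omega_r$, let

$$J_r(x,u)=\max_{i\in[k]}\Big[(H(x)u)_i-\frac{2\delta_i(x)}{\rho_r(x)}\Big]+\frac{\mu(x)}{2m}|u|^2 .$$

Starting from $u^{k+1}=\mathbf 1$, define on $\Omega_r$, for $r=k,\dots,1$,

$$u^r(x)=\operatorname{argmin}\{J_r(x,u):0\le u\le u^{r+1}(x)\}.$$

The *cascade rule* is

$$\sigma_B(x)=\{l:\ u_l^{|I(x)|}(x)\ge\mu(x)/2\}\quad\text{for }x\in\Omega,$$

and $\sigma_B(x)=[m]$ for $x\notin\Omega$.

Given $\mu(x)$, evaluating the rule takes at most $k$ convex quadratic programs.

**Proposition 7.** *For each $r\in[k]$:*

1. *$u^r$ is well defined and continuous on $\Omega_r$.*
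2. *$J_r(x,u^r(x))\le-\mu(x)/2$ on $\Omega_r$.*
3. *If $x\in\Omega$, $r=|I(x)|$ and $u\in[0,1]^m$, then $J_r(x,u)=\max_{i\in I(x)}(Hu)_i+\frac{\mu}{2m}|u|^2$.*

**Proof.** (1) The function $J_r$ is continuous, and strictly convex in $u$. By downward induction, the box $[0,u^{r+1}(x)]$ varies continuously on $\Omega_r$. Berge's maximum theorem shows that the unique minimizer is continuous.

(2) Let $r=k$, and let $u$ attain the maximum that defines $\mu$. If $\delta_i<\mu$, then $(Hu)_i\le-\mu$. If $\delta_i\ge\mu$, the $i$th bracket is below $1-2<-\mu$. Hence $J_k(x,u)\le-\mu+\mu/2$.

For $r<k$, we have $J_r\le J_{r+1}$ because $\rho_r\le\rho_{r+1}$. Since $u^{r+1}$ is feasible at stage $r$, we get $J_r(x,u^r)\le J_{r+1}(x,u^{r+1})$.

(3) An inactive piece has $\delta_i\ge\delta_{(r+1)}\ge\rho_r$, so its bracket is below $-1$. The bracket of an active piece exceeds $-1$. ∎

**Theorem 8.** *The map $\sigma_B$ is a rule. For every $x\in\Omega$, there is $\xi\in D(x)$ such that*

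$$\xi^tf_l(x)+\lambda B(x)\le-\frac{\mu(x)^2}{2m}\qquad\text{for all } l\in\sigma_B(x). \tag{3}$$

**Proof.** There is nothing to check at points outside $\Omega$. Fix $x\in\Omega$, and let $r=|I(x)|$ and $u=u^r(x)$. By Proposition 7, $(Hu)_i\le-\mu/2$ for every active $i$. Thus $\|u\|_\infty\ge\mu/2$, and $\sigma_B(x)$ is nonempty.

Suppose that $l\notin\sigma_B(x)$. By continuity, all $x'$ near $x$ lie in $\Omega_r$ and satisfy $u^r_l(x')<\mu(x')/2$. Since $|I(x')|\le r$ and later stages only lower the weights, $l\notin\sigma_B(x')$. Hence $\sigma_B$ is a rule.

To prove (3), consider

$$(u',p)\mapsto p^tHu'+\frac{\mu}{2m}|u'|^2,$$

where $u'\in[0,u^{r+1}(x)]$ and $p\in\Delta_k$ is supported on $I(x)$. This function is convex in $u'$ and affine in $p$, so it has a saddle point. By Proposition 7(3) and uniqueness of the minimizer, the saddle point has the form $(u,p)$.

If $u_l>0$, decreasing the $l$th coordinate is feasible, so $(p^tH)_l+\mu u_l/m\le0$. For $l\in\sigma_B(x)$, this gives $(p^tH)_l\le-\mu^2/(2m)$. The matrix $G$ equals $H$ times a factor at least $1$, so (3) holds with $\xi=\sum_ip_ic_i$. ∎

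A selected mode may increase some active pieces. What matters is that all selected modes decrease one common average of them.

## 4 Soundness and Necessity of Mixed-Mode Certificates

### 4.1 Nonsmooth Analysis

We need two standard facts; compare [5, 6]. Below, $x(\cdot)$ is absolutely continuous and $\dot B$ stands for $\frac{d}{dt}B(x(t))$.

**Lemma 9.** *If $\psi$ is locally Lipschitz and $\kappa\in\mathbb R$, then $\frac d{dt}\psi(x(t))=0$ for a.e. $t$ with $\psi(x(t))=\kappa$. In particular, for a.e. $t$, we have $\dot B=\xi^t\dot x(t)$ for all $\xi\in D(x(t))$.*

**Proof.** A subset of $\mathbb R$ has only countably many isolated points. At a non-isolated point of a level set, the derivative is zero whenever it exists. For the second claim, take $\psi=B-\varphi_i$ and $\kappa=0$ for each $i$, and average over the active pieces. ∎

**Lemma 10.** *Let $X\in\{\mathcal K,\mathcal O\}$, let $U\supseteq X$ be open, and let $x(0)\in X$. If $\dot B+\lambda B\le0$ for a.e. $t$ with $x(t)\in U$, then (1) holds.*

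**Proof.** Suppose that $e^{\lambda t}B(x(t))$ is nonincreasing on $[0,t^*]$. Then $x(t^*)\in X$, so the curve stays in $U$ for a while after $t^*$, and monotonicity extends beyond $t^*$. By continuity, it holds on the whole interval of definition. ∎

### 4.2 Soundness

**Theorem 11.** *Let $B$ be any min-max function, $\lambda\in\mathbb R$ and $X\in\{\mathcal K,\mathcal O\}$. If (M) holds on $X$, then $\sigma_B$ robustly enforces $B$ on $X$, with $\eta=\mu^2/(4m\bar c)$.*

**Proof.** Let $x(\cdot)$ be an $\eta$-solution. For a.e. $t$ with $x(t)\in\Omega$, apply Lemma 9 with the vector $\xi$ of Theorem 8. Inequality (3) is preserved under convex combinations of the selected modes, so

$$\dot B+\lambda B\le-\frac{\mu^2}{2m}+\bar c\,\eta=-\frac{\mu^2}{4m}.$$

Now apply Lemma 10 with $U=\Omega$. ∎

**Remark 12.** The proofs of Proposition 7 and Theorems 8 and 11 use only the continuity of $G$ and of the gaps, together with Lemma 9. They therefore apply to continuous vector fields and $C^1$ pieces, with $\nabla\varphi_i(x)$ in place of $c_i$. This includes the maxima and minima of quadratics considered in [8].

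### 4.3 Necessity for Max and Min Barriers

For max functions, the next argument is the usual tangency argument of viability theory. For min functions, we run it backward in time.

**Theorem 13.** *Let $B$ be a max function or a min function taking both signs, and let $X\in\{\mathcal K,\mathcal O\}$.*

1. *If some rule enforces $B$ on $X$, then (2) holds on $X$ with $\le$ in place of $<$.*
2. *If $\lambda\ne0$, some rule robustly enforces $B$ on $X$ if and only if (M) holds on $X$.*

**Proof.** Suppose that (1) holds for all $\eta$-solutions of a rule $\sigma$ that start in $X$, where $\eta=0$ is allowed. Let $\bar x\in X$ and $\xi\in D(\bar x)$. Let $e=0$ or $|e|<\eta(\bar x)$. We claim that it is impossible to have

$$\xi^t(f_l(\bar x)+e)+\lambda B(\bar x)>0\qquad\text{for all } l. \tag{4}$$

Assume (4), and put $\ell(x)=B(\bar x)+\xi^t(x-\bar x)$. Take a solution of $\dot x\in F_\sigma(x)+e$ on $[-T,T]$ with $x(0)=\bar x$. For small $T$, it is an $\eta$-solution and $e^{\lambda t}\ell(x(t))$ is strictly increasing.

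*Case 1: $B$ is a max function.* Then $B\ge\ell$, so $e^{\lambda T}B(x(T))>B(\bar x)$. This contradicts (1).

*Case 2: $B$ is a min function.* Then $B\le\ell$, so $e^{-\lambda T}B(x(-T))<B(\bar x)\le0$. Thus $x(-T)\in\mathcal O\subseteq X$, and the solution from $x(-T)$ to $\bar x$ contradicts (1).

Taking $e=0$ proves part 1. For part 2, sufficiency is Theorem 11. For necessity, let $\eta>0$ on $X$, and suppose that (2) fails for $\bar x$ and $\xi$. If $\xi\ne0$, a small positive multiple $e$ of $\xi$ gives (4). If $\xi=0$, then $\bar x$ is a global extremum of $B$, so $B(\bar x)\ne0$. Hence $\lambda B(\bar x)>0$, which is (4) with $e=0$. ∎

On $\mathcal O$, the nonstrict inequality at rate $\lambda$ implies (M) at every larger rate. So if any rule enforces such a barrier on $\mathcal O$ at rate $\lambda$, the cascade rule does so robustly at every rate $\lambda'>\lambda$. The nonstrict inequality alone does not suffice at rate $\lambda$ (Example 21).

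## 5 General Min-Max Barriers

When minima and maxima are combined, (M) is no longer necessary (Example 22). The exact condition involves nested sets of modes.

A *cell* is a maximal nonempty set on which every difference $\varphi_i-\varphi_j$ has constant sign. The finitely many cells partition $\mathbb R^n$ into relatively open convex sets. The relative boundary of a cell is a union of cells of lower dimension.

Write $S\prec S'$ if $S\ne S'$ and $S\subseteq\overline{S'}$. Let $S(x)$ be the cell containing $x$. Points near $x$ lie in $S(x)$ or in cells $S'\succ S(x)$. Let $T_S$ be the linear space parallel to $S$. The active set is constant on $S$, and we fix the gradient $c_S$ of one active piece. By Lemma 9, every absolutely continuous curve satisfies, for a.e. $t$ and with $S=S(x(t))$,

$$\dot x\in T_S,\qquad \dot B=c_S^t\dot x. \tag{5}$$

For $\emptyset\ne L\subseteq[m]$, put $F_L(x)=\operatorname{co}\{f_l(x):l\in L\}$. All sets of modes below are nonempty.

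**Definition 14 (Nested Condition).** A set of modes $L$ is *$S$-safe at $x$* if

$$c_S^tv+\lambda B(x)<0\qquad\text{for all } v\in F_L(x)\cap T_S .$$

It is *$S$-admissible at $x$* if it is $S$-safe at $x$ and, for each $S'\succ S$, it has a subset that is $S'$-admissible at $x$. Condition **(N)** holds at $x$ if some set of modes is $S(x)$-admissible at $x$.

The recursion stops at the full-dimensional cells. Checking (N) at a state amounts to finitely many linear feasibility tests, all evaluated at that state.

**Lemma 15.** *Let $\lambda>0$. If a rule $\sigma$ robustly enforces $B$ on $\mathcal O$, then (N) holds on $\mathcal O$.*

**Proof.** Fix $x\in\mathcal O$. For a cell $S$ with $x\in\overline S$, call $L$ *$S$-persistent* if every neighborhood of $x$ contains a nonempty relatively open subset of $S$ on which $\sigma\equiv L$.

*Persistent sets exist.* In any nonempty relatively open subset of $S$, choose a point where $|\sigma|$ is least. By closedness, $\sigma$ is constant on $S$ near that point. Apply this in shrinking neighborhoods of $x$, and use that there are finitely many sets of modes.

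*Persistent sets are nested.* Let $L$ be $S$-persistent and $S'\succ S$. Arbitrarily near $x$ there are points $z\in S$ with $\sigma(z)=L$. Each small neighborhood of such a point meets $S'$, and $\sigma\subseteq L$ on it. By the preceding argument, some subset of $L$ is $S'$-persistent.

*Persistent sets are safe.* Suppose that $L$ is $S$-persistent and that $v\in F_L(x)\cap T_S$ has $c_S^tv\ge-\lambda B(x)>0$. Let $v'=(1+\epsilon)v$ with $0<\epsilon|v|<\eta(x)$. All $z$ near $x$ satisfy

$$B(z)<0,\qquad \operatorname{dist}(v',F_L(z))<\eta(z),\qquad c_S^tv'+\lambda B(z)>0 .$$

In this neighborhood, take a short segment with velocity $v'$ inside a relatively open subset of $S$ where $\sigma\equiv L$. It is an $\eta$-solution that violates (1).

By downward induction on $\dim S$, every $S$-persistent set is $S$-admissible at $x$. Take $S=S(x)$. ∎

For the converse, note that the union of two safe sets need not be safe. We therefore pass from one safe set to another only across surfaces that are almost level sets of $B$. Sliding along such a surface has $\dot B\approx0<-\lambda B$.

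**Lemma 16.** *Let $\lambda>0$. If (N) holds on $\mathcal O$, then some rule robustly enforces $B$ on $\mathcal O$.*

**Proof.** *Step 1: a margin.* Define continuous nonnegative functions on $\mathbb R^n$ by

$$s_{S,L}(x)=\min_{v\in F_L(x)}\max\{\operatorname{dist}(v,T_S),\,-c_S^tv-\lambda B(x)\},$$

$$a_{S,L}=\min\Big\{s_{S,L},\ \min_{S'\succ S}\ \max_{L'\subseteq L}a_{S',L'}\Big\},$$

where an empty minimum is $\infty$. They are positive exactly where $L$ is $S$-safe and $S$-admissible, respectively.

Let $a(x)=\max_La_{S(x),L}(x)$. For $x'$ near $x$, we have $a(x')\ge\max_La_{S(x),L}(x')$. Thus $a$ is lower semicontinuous, and it is positive on $\mathcal O$. Let $\tilde a=\min(a,1)$ on $\mathcal O$ and $\tilde a=0$ elsewhere. Put

$$\theta(x)=\tfrac12\inf_z\big(\tilde a(z)+|x-z|\big).$$

Then $\theta$ is continuous, $0\le\theta\le1$, and $0<\theta<a$ on $\mathcal O$.

Call $L$ *$S$-good at $x$* if $a_{S,L}(x)>\theta(x)$. Such a set has an $S'$-good subset at $x$ for each $S'\succ S$.

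We put $\sigma=[m]$ outside $\mathcal O$, and define $\sigma$ on $\mathcal O$ one cell at a time, in order of nondecreasing dimension. Let $Y$ be the union of $\mathbb R^n\setminus\mathcal O$ and the cells already treated. This set is closed. We maintain two properties:

- each set $\{x\in Y:l\in\sigma(x)\}$ is closed;
- for $x\in Y\cap\mathcal O$, the set $\sigma(x)$ contains a set that is $S(x)$-good at $x$.

Let $S$ be the next cell and let $M=S\cap\mathcal O$. We may assume that $M\ne\emptyset$.

*Step 2: a cover compatible with $Y$.* Let $E_L=\{x\in Y:L\subseteq\sigma(x)\}$, a closed set disjoint from $M$. With $\operatorname{dist}(x,\emptyset)=\infty$, define on $M$

$$\mathscr M_L(x)=\frac{(a_{S,L}(x)-\theta(x))_+}{\min\{1,\operatorname{dist}(x,E_L)\}},\qquad U_L=\Big\{x\in M:2\mathscr M_L(x)>\max_{L'}\mathscr M_{L'}(x)\Big\}.$$

The maximum is positive because $\theta<a$. So the relatively open sets $U_L$ cover $M$, and $L$ is $S$-good on $U_L$. We claim that

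$$z\in\overline{U_L}\setminus M\ \Longrightarrow\ z\in E_L. \tag{6}$$

This is clear if $z\notin\mathcal O$. Otherwise $S(z)\prec S$, so $\sigma(z)$ contains a set $L'$ that is $S$-good at $z$. Then $\mathscr M_{L'}(x)\to\infty$ as $x\to z$ in $M$. Hence $\mathscr M_L(x)\to\infty$ as $x\to z$ in $U_L$. The numerator of $\mathscr M_L$ stays bounded, so $z\in E_L$.

*Step 3: flat patches.* Let $\beta(x)=1+\max_l|f_l(x)|$. For $z\in M$, choose $0<\epsilon<\lambda|B(z)|/\beta(z)$, and put

$$\psi(x)=|B(x)-B(z)|+\epsilon|x-z|,\qquad \Lambda=\{x\in z+T_S:\psi(x)\le\kappa\}.$$

Let $\Lambda^\circ$ be the subset of $\Lambda$ where $\psi<\kappa$. As $\kappa\downarrow0$, these compact sets form a neighborhood basis at $z$ in $z+T_S$. Call $\Lambda$ a *patch* if it lies in some $U_L$ and $\epsilon\beta<\lambda|B|$ on $\Lambda$. This holds for all small $\kappa>0$.

Write $M$ as a countable union of compact sets that have a locally finite family of neighborhoods in $M$. Cover each compact set by finitely many sets $\Lambda^\circ$, using patches inside its neighborhood. We obtain patches $\Lambda_j\subseteq U_{L_j}$, $j=1,2,\dots$, that are locally finite in $M$ and whose subsets $\Lambda_j^\circ$ cover $M$. On $M$, define

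$$\sigma(x)=\bigcup\Big\{L_j:\ x\in\Lambda_j\setminus\bigcup_{i<j}\Lambda_i^\circ\Big\}.$$

The first $j$ with $x\in\Lambda_j^\circ$ contributes, so $\sigma(x)$ contains an $S$-good set. By local finiteness, each set $\{x\in M:l\in\sigma(x)\}$ is closed in $M$. By (6), its limit points $z$ outside $M$ also have $l\in\sigma(z)$. Both properties are preserved, and after the last cell $\sigma$ is a rule.

*Step 4: the bound.* Let $\eta=\theta/\bar c$, and let $x(\cdot)$ be an $\eta$-solution. Then $|\dot x|\le\beta(x)$ a.e. Consider the times with $x(t)\in\mathcal O$, and write $S=S(x(t))$.

*Case 1: $x(t)\in\Lambda\setminus\Lambda^\circ$ for a chosen patch of $S$.* There are countably many chosen patches. By Lemma 9, $\frac d{dt}\psi(x(t))=0$ at almost all such times. Also, $\frac d{dt}|B(x(t))-B(z)|$ has absolute value $|\dot B|$ a.e. Therefore

$$|\dot B|\le\epsilon|\dot x|\le\epsilon\beta<-\lambda B .$$

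*Case 2: otherwise.* Then $\sigma(x(t))=L_j$ for a single $j$, and this set is $S$-good. Choose $v\in F_{L_j}(x)$ with $|\dot x-v|\le\eta$. By (5), $\operatorname{dist}(v,T_S)\le\eta\le\theta$. Since $s_{S,L_j}>\theta$, it follows that $c_S^tv+\lambda B<-\theta$. Using (5) again,

$$\dot B+\lambda B<-\theta+\bar c\,\eta=0 .$$

Lemma 10 with $U=\mathcal O$ completes the proof. ∎

The two lemmas give our characterization.

**Theorem 17.** *Let $B$ be any min-max function and let $\lambda>0$. Some rule robustly enforces $B$ on $\{B<0\}$ if and only if (N) holds at every point of $\{B<0\}$.*

For $\lambda<0$, standing still in $\mathcal O$ violates (1), and flat patches no longer help. The obstruction is not specific to our construction.

**Theorem 18.** *There is a fixed switched affine system with rational data for which no algorithm decides whether a given rational min-max function can be enforced with $\lambda=-1$. This holds on $\mathcal O$ and on $\mathcal K$, with or without robustness.*

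The proof is in Appendix A.

## 6 Complete Synthesis Algorithm

The tree search of [1] has a stated bound of $(nk)^{O(n^2k^2)}$ iterations, each solving a mixed-integer program. Its failure does not prove that no barrier exists. Our conditions reduce synthesis to standard real algebraic geometry, and a negative answer then excludes every robust rule.

We use the following result [16, Chs. 13–14]. Let $\Phi(w,z)$ be a Boolean combination of sign conditions on $s$ integer polynomials in $(w,z)\in\mathbb R^a\times\mathbb R^b$. Suppose they have degree at most $g\ge2$ and coefficient bit size at most $\tau$. Then one can decide $\exists w\,\forall z\,\Phi$, and compute a real algebraic witness $w$, using $\tau^{O(1)}(sg)^{O(ab)}$ bit operations and evaluations of the Boolean formula.

**Theorem 19.** *Let the system be rational, and let $X_0,X_u$ be nonempty finite unions of rational polyhedra, given by $q$ inequalities in all. Let all data have bit size at most $\tau$, and fix the partition of $[k]$.*

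1. *One can decide whether there are pieces and a rate $\lambda>0$ satisfying (C1), (C2) and (M) on $\mathcal K$, and compute them if so, in $\tau^{O(1)}(n+m+k+q)^{O(n^2k)}$ bit operations.*
2. *The same problem with (N) on $\mathcal O$ in place of (M) is decidable.*

**Proof.** (1) The unknowns are the $k(n+1)+1$ numbers $(c_i,d_i,\lambda)$. Quantify universally over $x\in\mathbb R^n$, $y\in\mathbb R$ and $p,\iota\in\mathbb R^{n+1}$. With $\mathsf L_1,\dots,\mathsf L_k$ the Lagrange polynomials for the nodes $1,\dots,k$, put

$$\xi=\sum_{j=1}^{n+1}p_j\sum_{i=1}^k\mathsf L_i(\iota_j)\,c_i .$$

The formula requires $\lambda>0$ and, whenever $y=B(x)$:

- $y<0$ if $x\in X_0$, and $y>0$ if $x\in X_u$;
- if $y\le0$, $p\in\Delta_{n+1}$ and every $\iota_j\in I(x)$, then $\xi^tf_l(x)+\lambda y<0$ for some $l$.

By Carathéodory's theorem, the last clause is (2) on $\mathcal K$. The statements $y=B(x)$ and $\iota_j\in I(x)$ are expressed through the signs of $\varphi_i(x)-y$ and $\iota_j-i$. There are $3n+3$ universal variables and $O(nk+m+q)$ polynomials, of degree at most $k+2$. The quoted result gives the bound.

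(2) Cells are indexed by finitely many sign patterns. Nonemptiness of a cell, the relation $\prec$ and safety are first-order statements in $(c_i,d_i,\lambda,x)$. The recursion in Definition 14 has depth at most $n$. Hence the problem is a sentence in the decidable first-order theory of the reals. ∎

By Theorem 13, part 1 decides whether some max or min barrier with $k$ pieces can be robustly enforced on $\mathcal K$ at a positive rate. By Theorem 17, part 2 does the same on $\mathcal O$ for any partition. These are worst-case guarantees, and we make no claim about practical running times.

## 7 Examples

**Example 20 (No number of pieces suffices under (C3)).** On $\mathbb R^2\times\mathbb R^2$, take the two linear modes

$$\dot y=-y\pm z,\qquad \dot z=z,$$

with $X_0=\{0\}$ and $X_u=\{\|y\|_\infty\ge2\}$. The function

$$\max\{y_1,\ y_2,\ -y_1-y_2\}-\tfrac12$$

satisfies (C1) and (C2). With $\lambda=1$ and $w=(\frac12,\frac12)$, each active piece has $(Gw)_i=-\frac12$. So (M) holds.

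Suppose that some min-max function $B$, with pieces $a_i^ty+g_i^tz-d_i$, satisfies (C1)–(C3) for some $\lambda$. By Theorem 11, solutions from $(0,z_0)$ with $z_0$ small can be kept in $\mathcal K$ forever. Since $z(t)=e^tz_0$, every slice $\mathcal K_z=\{y:B(y,z)\le0\}$ is nonempty. By (C2), each slice is a compact subset of $[-2,2]^2$.

Choose $\zeta\ne0$ such that $a_i^t\zeta\neq0$ whenever $a_i\ne0$, and let $z=s\zeta$ with $s>0$. Let $E$ be the intersection of $\mathcal K_z$ with a supporting line parallel to $\zeta$. Each $y\in E$ is a boundary point of $\mathcal K_z$. Hence $B(y,z)=0$, and some active piece has $a_i\ne0$. Such a piece vanishes only once on the line, so $E$ is finite.

Fix $y\in E$. Then $B(y\pm t\zeta,z)>0$ for small $t>0$. So for each sign, some active piece has $\pm a_i^t\zeta>0$. For that piece and the mode of the same sign, the identity $g_i^tz=d_i-a_i^ty$ gives

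$$G_{i,\pm}=s|a_i^t\zeta|+d_i-2a_i^ty .$$

This is positive for large $s$, contradicting (C3).

**Example 21 (Strictness cannot be dropped).** Take the state $(y,h,s)\in\mathbb R^3$, $B=h+|y|$ and $\lambda=1$. The modes are $f_l=v_l-(y,h,0)$, where

$$v_1=(2,1,0),\quad v_2=(-2,1,0),\quad v_3=s(2,-1,0),\quad v_4=s(2,1,0).$$

For $\varphi_\pm=h\pm y$, the values of $\dot\varphi_\pm+\varphi_\pm$ in the four modes are

$$(3,\,-1,\,s,\,3s)\qquad\text{and}\qquad(-1,\,3,\,-3s,\,-s).$$

Off the plane $y=0$, mode 1 or mode 2 decreases the active piece. On the plane, the weights $(0,s,1,0)$ for $s\ge0$ and $(|s|,0,0,1)$ for $s\le0$ annihilate both rows. So the nonstrict form of (2) holds everywhere.

Suppose that $\sigma$ enforces $B$ on $\mathcal O$, and consider points with $y=0$ and $h<0$. If $s>0$, then $\sigma$ must contain mode 2, since the other entries of the first row are positive. If $s<0$, the second row forces mode 1. By closedness, $\sigma$ contains both modes where $s=0$. Their average moves along this half-line with $\dot B+B=1$, which violates (1).

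**Example 22 ((N) is weaker than (M)).** Take $x=(y_1,y_2,h)$, $\lambda=1$, the modes $f_\pm=(\pm4,-2,1)-x$, and

$$B=h+\min\big\{y_2,\ \max(y_1-y_2,\,y_1+2y_2),\ \max(-y_1-y_2,\,-y_1+2y_2)\big\}.$$

On the axis $y=0$, all five pieces are active, and

$$(0,0,1)=\tfrac12(0,1,1)+\tfrac14(1,-1,1)+\tfrac14(-1,-1,1)\in D(x).$$

For this $\xi$, both modes give $\xi^tf_\pm+B=1$. So (M) fails on the axis.

Now use mode $\pm$ where $\pm y_1\ge0$. Off the axis, every selected mode and active piece have $G_{il}\in\{-1,-7\}$. On the axis, both modes have $\dot y_2=-2$. By Lemma 9, $\eta$-solutions spend zero time there when $\eta$ is a small constant. The rule therefore enforces $B$ robustly, and (N) holds on $\mathcal O$ by Theorem 17.

## 8 Conclusion

A convex combination of modes suffices to enforce a min-max barrier by memoryless switching. For max and min barriers at a nonzero rate, this condition is exact for robust enforcement. At a positive rate, the nested condition (N) is exact for robust enforcement of every min-max barrier on its negative set. We have not characterized enforcement without robustness, the rate $\lambda=0$, or general min-max barriers started on $\{B=0\}$. It would also be useful to replace the countably many patches of Lemma 16 by a rule as explicit as the cascade.

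## Appendix A: Undecidability at a Negative Rate

By the Novikov–Boone theorem, some finitely presented group has an unsolvable word problem. Every finitely presented group is the fundamental group of a finite two-dimensional simplicial complex [17, Chs. 11–12]. So there is a fixed such complex $\Sigma$ for which no algorithm decides whether a closed edge path is null-homotopic. Let its vertex set be $[\nu]$, where we may assume $\nu\ge5$. We identify each subcomplex with the set of points of $\Delta_\nu$ whose support is one of its faces.

**The system.** The state is $x=(y,r,s,h)\in\mathbb R^\nu\times\mathbb R\times\mathbb R^2\times\mathbb R$. Let $\xi_0=\frac34\mathbf 1$, and let $e_i$ be the unit vectors of $\mathbb R^\nu$. For each of the $2\nu$ vectors $v=\mathbf 1\pm8\nu e_i$ there is one mode, which we identify with $v$:

$$\dot y=v,\qquad \dot r=0,\qquad \dot s=0,\qquad \dot h=h+1+\xi_0^tv .$$

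**The path.** Let $\gamma$ be a closed edge path with edges $\Sigma_1,\dots,\Sigma_p$, where $p\ge3$, and put $\Sigma_0=\Sigma$. Let $Q_0\subset\mathbb R^2$ be a rational convex $p$-gon with the origin in its interior. For $j\in[p]$, let $Q_j$ be the trapezoid between the $j$th sides of $Q_0$ and $2Q_0$. Parametrize $\gamma$ on $\partial Q_0$, with the $j$th side mapped onto $\Sigma_j$.

The path $\gamma$ is null-homotopic if and only if there is a continuous $\alpha:2Q_0\to\Sigma$ with

$$\alpha(Q_j)\subseteq\Sigma_j\qquad(0\le j\le p). \tag{7}$$

Indeed, a null-homotopy defines $\alpha$ on $Q_0$. We extend it to the whole plane, constant along rays outside $Q_0$. Conversely, given (7), the straight-line homotopy from $\alpha|_{\partial Q_0}$ to $\gamma$ stays in $\Sigma$, since each edge is convex.

**The barrier.** The *boxes* of $\Sigma_j$ are

$$C_F=\{\xi\in[-1,1]^\nu:\xi_i\ge\tfrac12\text{ for all } i\in F\},\qquad C^i=\{\xi\in[-2,2]^\nu:\xi_i\le-\tfrac12\}.$$

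Here $F$ ranges over the nonempty subsets of $[\nu]$ that are not faces of $\Sigma_j$, and $i$ ranges over $[\nu]$.

We construct a compactly supported continuous piecewise affine function $w_j\ge0$ such that $g_j(y)=\xi_0^ty+w_j(y)$ has two properties:

- **(a)** Near each point, all gradients of $g_j$ lie in one box of $\Sigma_j$.
- **(b)** Each box $C$ of $\Sigma_j$ has a point $y_C$ near which $g_j(y)=g_j(y_C)+\min_{\xi\in C}\xi^t(y-y_C)$.

Start with $w_j=0$. Treat first the boxes $C_F$ and then the boxes $C^i$. For a box $C$, choose an open ball, with rational center $y_C$, on which the current $g_j$ is affine with a gradient $c\in\operatorname{int}C$. Add to $w_j$ the bump

$$\Big(\kappa+\min_{\xi\in C}(\xi-c)^t(y-y_C)\Big)_+,$$

where the rational $\kappa>0$ is so small that the support is a compact subset of the ball.

This step preserves (a), establishes (b) for $C$, and preserves (b) for earlier boxes. Afterwards, every earlier gradient and every vertex of $C$ occurs as the gradient on some open set. The required balls therefore exist: $\xi_0$ is interior to every $C_F$, and the vertex $\mathbf 1-2e_i$ of $C_{[\nu]\setminus\{i\}}$ is interior to $C^i$. The set $[\nu]\setminus\{i\}$ is not a face, because it has at least four elements.

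Let $\varrho_j(r,s)$ be the positive part of the minimum of $r$ and the affine functions whose nonnegativity defines $Q_j$. It is positive exactly when $r>0$ and $s\in\operatorname{int}Q_j$. So at most one $\varrho_j$ is positive at any point. Put

$$W=\sum_{j=0}^p\varrho_j\,w_j(y/\varrho_j),\qquad B=h+W,$$

where a term is zero if $\varrho_j=0$. Since each $w_j$ has compact support, $B$ is continuous and piecewise affine, with rational data. A min-max representation exists by [15], and a finite search finds one.

**If $\gamma$ is null-homotopic, some rule robustly enforces $B$ on $\mathcal K$.** Take $\alpha:\mathbb R^2\to\Sigma$ satisfying (7). Let $Z$ be the closed set where $y=0$ and all $\varrho_j$ vanish. Call $\xi$ a *slope* at $x$ if $\xi-\xi_0$ is the $y$-gradient of $W$ on a full-dimensional affine region whose closure contains $x$.

Let $x\notin Z$. If some $\varrho_j>0$, then $\alpha(s)\in\Sigma_j$, and by (a) all slopes at $x$ lie in one box of $\Sigma_j$. Otherwise $W=0$ near $x$, and the same statement holds with $j=0$.

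If that box is $C^i$, take $v=\mathbf 1+8\nu e_i$. If it is $C_F$, some $i\in F$ has $\alpha_i(s)=0$, and we take $v=\mathbf 1-8\nu e_i$. In both cases $\alpha(s)^tv\ge1$, and $\xi^tv\le-2\nu$ on the box. Thus the open sets

$$U_v=\{x\notin Z:\ \alpha(s)^tv>\tfrac12,\ \ \xi^tv\le-2\nu\text{ for all slopes }\xi\text{ at }x\}$$

cover the complement of $Z$.

Off $Z$, let $\sigma(x)$ consist of the modes $v$ that maximize the distance from $x$ to the complement of $U_v$. On $Z$, let $\sigma(x)=\{v:\alpha(s)^tv\ge\frac12\}$. This is a rule.

For a constant $\eta<\frac12$, every $\eta$-solution has $\alpha(s)^t\dot y>0$ a.e. By Lemma 9, it spends zero time in $Z$. Off $Z$, Lemma 9 and $W\ge0$ give, a.e.,

$$\dot B-B\le1-2\nu+\operatorname{Lip}(B)\,\eta .$$

This is negative for small $\eta$, so (1) holds with $\lambda=-1$.

**If a rule $\sigma$ enforces $B$ on $\mathcal O$, then $\gamma$ is null-homotopic.** Let $x_s=(0,0,s,-1)$, where $B=-1$. If $0$ were in the convex hull of the vectors $v\in\sigma(x_s)$, then $x_s$ would be a constant solution, violating (1). So some $\zeta$ has $\zeta^tv>0$ for all $v\in\sigma(x_s)$. By closedness, the same $\zeta$ works for nearby $s$. A partition of unity gives a continuous $\zeta(s)$ with this property, and we normalize it so that $\|\zeta(s)\|_\infty=1$.

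We claim that for $s\in Q_j$, the vector $\zeta(s)$ lies in no box of $\Sigma_j$. Suppose that it lies in the box $C$. Choose $(r',s')$ close to $(0,s)$ with $\varrho=\varrho_j(r',s')>0$. The point $\bar x=(\varrho y_C,r',s',-1)$ is then close to $x_s$. So near $\bar x$ we have $B<0$ and $\sigma\subseteq\sigma(x_s)$.

Solutions through $\bar x$ keep $(r',s')$ fixed. On this slice and near $\bar x$, property (b) gives

$$B\le\ell:=B(\bar x)+(h+1)+(\zeta(s)-\xi_0)^t(y-\varrho y_C).$$

At $\bar x$, each mode $v\in\sigma(x_s)$ has $\dot\ell-\ell=\zeta(s)^tv-B(\bar x)>0$. As in Case 2 of the proof of Theorem 13, a short solution ending at $\bar x$ violates (1). This proves the claim.

Let $s\in Q_j$. Since $\zeta(s)$ avoids every $C^i$, its largest coordinate is $1$. Since it avoids every $C_F$, the set $\{i:\zeta_i(s)\ge\frac12\}$ is a face of $\Sigma_j$. Hence

$$\alpha(s)=\frac{(\zeta(s)-\frac12\mathbf 1)_+}{\|(\zeta(s)-\frac12\mathbf 1)_+\|_1}$$

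is continuous on $2Q_0$ and satisfies (7). So $\gamma$ is null-homotopic.

Robust enforcement on $\mathcal K$ is the strongest of the four properties in Theorem 18, and enforcement on $\mathcal O$ is the weakest. For this $B$, all four are therefore equivalent to $\gamma$ being null-homotopic. ∎
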